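# Replica theory of independent component analysis with a cutoff: exact moments and overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis is solved rigorously for a cubic contrast function, cut off at a field $K$ which diverges with the dimension $N$. The replica symmetric free energy is exact whenever $K\ll\sqrt N$. For $K\propto\sqrt N$ it describes the overfitting phase only under an integrality condition, and at low temperature the $n$-th moment of the partition function passes through infinitely many first order transitions between $n=0$ and $n=1$. Away from phase coexistence the overlap of two replicas is self-averaging, although the overfitting state is completely chaotic.

&nbsp;

Independent component analysis (ICA) looks for directions in which high dimensional data are far from Gaussian, usually by maximizing an empirical contrast such as the skewness [1]. With polynomial contrasts this is prone to overfitting, because a direction pointing at a few examples can score higher than the true source.

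The statistical physics of the problem was first studied by Urbanczik [2]. Since the partition function has no moments, he cut off the cubic contrast at a diverging field $K$. Replica theory then gave the same learning curve, on the scale of $KN$ examples, however fast $K$ grew. That cannot be right for $K\gg\sqrt N$, and he turned to the cavity method. This leaves open for which cutoffs the replica prediction is true, and what the moments it tries to compute really are.

Later rigorous work does not seem to address this. Without a cutoff, overfitting of the sample kurtosis is proved in [3], and local maxima aligned with single examples are counted in [4]. At a fixed number of examples per dimension, replica symmetry is known for the convex spherical perceptron [5], a variational formula has been announced for bounded potentials [6], and the attainable field distributions are bounded in [7]. Here the potential is not concave, and both its height and the number of examples per dimension diverge. The danger of a singularity in the replica number was pointed out in [8]. Real moments are known for the random energy model [9] and the Sherrington–Kirkpatrick model [10], whose energies are Gaussian.

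This Letter determines the free energy, the real moments and the overlap for every diverging cutoff up to the order $\sqrt N$. The outcome is governed by the number of examples whose field reaches the cutoff. Replica theory treats this integer as a continuous variable, which is harmless when it diverges. The main technical step is a proof that the overlap concentrates, using neither convexity nor a perturbation of the Hamiltonian.

The training set consists of $P$ independent examples $\xi^\mu=(\gamma^\mu,z^\mu)$. The source $\gamma$ has zero mean, unit variance, skewness $\kappa=\mathbb E\gamma^3>0$ and finite moments of all orders. The $z^\mu\in\mathbb R^N$ are standard Gaussian, independent of the source, and form the rows of a matrix $X$. A unit vector $J=(r,w)$ produces the fields $h_\mu=r\gamma^\mu+z^\mu\cdot w$. Its empirical contrast is $c(J)=P^{-1}\sum_\mu g(h_\mu)$, where $g(h)=\min\{h^3,K^3\}$ (the "max" in [2] is a misprint). For fixed $\alpha,\beta>0$, I consider

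$$K\to\infty,\qquad \tau_N=K^2/N\to\tau\in[0,\infty),\qquad P=\alpha KN .$$

The growth of $K$ may be arbitrarily slow. With $b=2\beta/\alpha$ and the uniform probability measure on the sphere,

$$Z=\int dJ\,e^{H(J)},\qquad H(J)=\beta Nc(J)=\frac b{2K}\sum_\mu g(h_\mu).$$

Thermal averages are written $\langle\cdot\rangle$, the average over the data $\mathbb E$, and the average over $X$ alone $\mathbb E_X$.

In the replica symmetric theory with overlap $q$, raising a field to the cutoff gains $bK^2/2$ and costs $K^2/(2(1-q))$. So the energy term diverges unless $q\ge1-1/b$, and the prediction of [2] for $N^{-1}\ln Z$ is

$$f_{\rm RS}=\sup_r\ \inf_{q\ge\max\{r^2,\,1-1/b\}}\big[\beta\kappa r^3+G_s(q,r)\big],\qquad G_s=\frac{q-r^2}{2(1-q)}+\frac12\ln(1-q).\tag1$$

To state the exact result, set $\psi_0(x)=x$ and, for $\tau>0$,

$$\psi_\tau(x)=\tau\big(\lfloor x/\tau\rfloor+\{x/\tau\}^{3/2}\big),$$

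where the braces denote the fractional part. This function is continuous and strictly increasing, $x-\tau\le\psi_\tau(x)\le x$, and $\psi_{\tau_N}\to\psi_\tau$ locally uniformly. Define $I(\lambda)=\frac12(\lambda-1-\ln\lambda)$ and

$$f_\tau(\lambda)=\max_{t\ge0,\ r^2+t<1}\Big[\beta\kappa r^3+\frac b2\psi_\tau(\lambda t)+\frac12\ln(1-r^2-t)\Big].\tag2$$

**Theorem 1.** *The following limits hold in probability.*

*(a) $N^{-1}\ln Z\to f_\tau(1)$.*

*(b) For real $0<n<1/b$,*
$$N^{-1}\ln\mathbb E_XZ^n\to\phi(n)=\max_{\lambda\ge1}\,[\,nf_\tau(\lambda)-I(\lambda)\,].\tag3$$

*(c) For real $n>1/b$, $\ (PK^2)^{-1}\ln\mathbb E_XZ^n\to(nb-1)/2$.*

*For a bounded source, (b) and (c) also hold with $\mathbb E$ in place of $\mathbb E_X$. If $\tau>0$ and $b>1$, then $\phi'$ has infinitely many jumps, accumulating at $n=1/b<1$.*

Since $G_s$ increases with $q$, putting $t=q-r^2$ shows that $f_{\rm RS}=f_0(1)$. Hence the replica prediction is exact for all $1\ll K\ll\sqrt N$. For $\tau>0$, we have $\psi_\tau(x)=x$ only at multiples of $\tau$. In the overfitting phase, where (1) has the unique solution $r=0$, $q=1-1/b>0$, the prediction is therefore

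$$\text{exact if and only if }\ (1-1/b)/\tau\ \text{ is an integer.}$$

For the choice $K=\sqrt N$ made in [2], this never happens at positive temperature.

The proof separates the few large fields from the bulk, a device familiar from work on empirical moments [11]. Let $L=K^{1/10}$ and $M=\lfloor N/L\rfloor$. Call a set $S$ of examples *small* if $|S|\le4M$. There are $e^{O(M\ln K)}=e^{o(N)}$ small sets. A subscript $S$ restricts a vector or matrix to these examples, and $\Pi_S$ projects onto the span of their $z^\mu$. An event is *overwhelming* if it fails with probability $O(N^{-k})$ for every $k$. Constants $C$ do not depend on $N$.

Call the sequence $(\gamma^\mu)$ *regular* if its first and third empirical moments are within $1/L$ of $0$ and $\kappa$, and its 50th is at most $\mathbb E\gamma^{50}+1$. This is overwhelming, by Markov's inequality for high moments. Regularity implies that at most $M$ of the $|\gamma^\mu|$ exceed $L/2$. Splitting at $|\gamma^\mu|=L^{1/4}$, it also gives $|\gamma_S|^2=o(N)$ for all small $S$. For the proof of Theorem 1, I fix a regular sequence; the estimates are uniform in this choice.

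The singular values of $X_S$ lie within $\sqrt{|S|}+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [12]. By a union bound, it is overwhelming that

$$\|N^{-1}X_SX_S^T-\mathbf 1\|\le L^{-1/4}\quad\text{for all small }S.\tag4$$

The moments will be dominated by violations of (4), measured by $\Lambda=\max_{S\text{ small}}\|X_S\|^2/N$. For a fixed unit vector $v$, $|X^Tv|^2$ is $\chi^2_N$ distributed. Taking a $1/L$-net of the unit sphere on each small support requires $e^{o(N)}$ vectors in all. So for each $\lambda\ge1$,

$$\Pr(\Lambda\ge\lambda)\le e^{-NI(\lambda)+o(N)}.\tag5$$

Let $g_0$ be the $C^1$ function which equals $h^3$ on $[-L,L]$ and is affine on either side. Define the excess fields $\chi_\mu=\operatorname{sgn}(h_\mu)(|h_\mu|-L)_+$, with support $S(J)$ and positive part $\chi_+$. Then

$$g(h_\mu)\le g_0(h_\mu)+\min\{(\chi_\mu)_+^3,K^3\}+3L\chi_\mu^2.\tag6$$

Indeed, $g-g_0$ is nonpositive below $L$, equals $\chi_\mu^3+3L\chi_\mu^2$ on $[L,K]$, and decreases beyond $K$.

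For the bulk, put $B(r,w)=P^{-1}\sum_\mu g_0(h_\mu)$, and let $\Delta$ be the supremum of $|B-\mathbb E_XB|$ over $|r|\le1$, $|w|\le2$. Regularity gives, uniformly,

$$\mathbb E_XB=\kappa r^3+o(1),\qquad \nabla_w\mathbb E_XB=\frac wP\sum_\mu\mathbb E_Xg_0''(h_\mu)=o(1).$$

As $g_0$ is $3L^2$-Lipschitz, symmetrization and contraction [13] yield $\mathbb E_X\Delta\le CL^2\sqrt{N/P}\le CL^{-3}$. Moreover, $\Delta$ is a $6L^2/\sqrt P$-Lipschitz function of $X$, so Gaussian concentration gives

$$\Pr(\Delta>CL^{-3}+s)\le e^{-s^2L^6N/C}.\tag7$$

Thus $\Delta\le L^{-2}$ is overwhelming. So is $\|X\|^2\le4P$, which makes $\nabla_w(B-\mathbb E_XB)$ a $CL$-Lipschitz function of $w$. A difference quotient with step $L^{-3/2}$ then shows that, on an overwhelming event,

$$\sup_{|J|=1}|\nabla_wB|=o(1).\tag8$$

For the large fields, note that the convex function $\sum_\mu s_\mu^{3/2}$ is maximal at a vertex of $\{0\le s_\mu\le K^2,\ \sum_\mu s_\mu\le Nx\}$. Its maximum is thus at most $KN\psi_{\tau_N}(x)$, and (6) implies

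$$\frac{H(J)}N\le\beta\kappa r^3+\beta\Delta+\frac b2\psi_{\tau_N}\Big(\frac{|\chi_+|^2}N\Big)+o(1)\Big(1+\frac{|\chi|^2}N\Big).\tag9$$

Suppose that $\Lambda\le C_0$ for a constant $C_0$. Then fewer than $M$ examples have $|z^\mu\cdot w|>L/2$, since otherwise $ML^2/4\le C_0N$. Hence $S=S(J)$ has at most $2M$ elements, and

$$|\chi_+|\le|\chi|\le|h_S|\le\sqrt{N\Lambda}\,|\Pi_Sw|+o(\sqrt N).\tag{10}$$

For a fixed small $S$ and uniform $J$, the quantity $r^2+|\Pi_Sw|^2$ is the squared projection onto $o(N)$ dimensions. It is beta distributed and exceeds a given $s<1$ with probability at most $e^{o(N)}(1-s)^{N/2}$. Now insert (10) into (9), divide the range of $(r,|\Pi_Sw|^2)$ into small cells, and sum over the $e^{o(N)}$ sets $S$. The result is

$$N^{-1}\ln Z\le f_\tau(\Lambda)+\beta\Delta+o(1)\qquad\text{if }\Lambda\le C_0.\tag{11}$$

With (4) and (7), this is the upper bound in (a).

For (b) we must also control the rare samples with $\Lambda>C_0$. The variable $T=\sup_J|\chi|$ is 1-Lipschitz in $X$, and its median is below $2\sqrt N$ by (4) and (10). So $\Pr(T>2\sqrt N+s)\le e^{-s^2/2}$. By (9), $H\le CN+\beta N\Delta+(b/2+o(1))T^2$. Together with (7) and Hölder's inequality, this gives

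$$\mathbb E_XZ^{n'}\le e^{C(n')N}\qquad\text{for }0<n'<1/b.\tag{12}$$

Choose $n'\in(n,1/b)$ and apply Hölder's inequality again. By (5) and (7), the samples with $\Lambda>C_0$ or $\Delta>L^{-2}$ contribute at most $e^{-N}$ to $\mathbb E_XZ^n$ once $C_0$ is large. This is negligible since $\phi\ge0$. For the remaining samples, cut the range of $\Lambda$ into short intervals and use (5) and (11). This proves the upper bound in (b).

For the lower bounds, fix $\lambda\ge1$ and $r_0,t$ with $r_0^2+t<1$. By continuity we may assume $t>0$. Define a deterministic unit vector $v$ by

$$\sqrt{N\lambda t}\;v=(K,\dots,K,k,0,\dots,0),\qquad0\le k<K.$$

Its support $S$ has $m\le CN/K^2$ elements and is small. The event $\big||X^Tv|^2/N-\lambda\big|\le N^{-1/4}$ has probability $e^{-NI(\lambda)+o(N)}$, and for $\lambda=1$ its probability tends to one. Condition on such a value of $X^Tv$, with direction $e$. The $J$ for which $(r,w\cdot e)$ is within $N^{-1/4}$ of $(r_0,\sqrt t)$ form a slab of volume $e^{o(N)}(1-r_0^2-t)^{N/2}$.

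For each $J$ in the slab, $h=(1+o(1))\sqrt{N\lambda t}\,v+y$, where $y$ is conditionally Gaussian with mean $r\gamma$ and covariance $|w|^2(\mathbf 1-vv^T)$. By Chebyshev's inequality, the examples outside $S$ contribute $P(\kappa r_0^3+o(1))$ to $\sum_\mu g(h_\mu)$. On $S$ use

$$g(x+y)\ge g(x)-3K^2|y|-|y|^3\qquad(x\ge0).\tag{13}$$

In conditional expectation, both $K^2\sum_S|y_\mu|\le K^2\sqrt m\,|y_S|$ and $\sum_S|y_\mu|^3$ are $o(KN)$. Therefore

$$H(J)/N\ge\beta\kappa r_0^3+\tfrac b2\psi_\tau(\lambda t)-o(1)\tag{14}$$

with conditional probability tending to one, uniformly on the slab. By Fubini's theorem and Markov's inequality, (14) holds on at least half of the slab with conditional probability tending to one. Optimizing over $r_0,t,\lambda$ completes (a) and (b).

For (c), the bound $H\le bPK^2/2$ gives $\mathbb E_XZ^n\le e^{(n-n')bPK^2/2}\,\mathbb E_XZ^{n'}$. Use (12) and let $n'\uparrow1/b$. Conversely, all entries in the first column of $X$ exceed $(1+\epsilon)K$ with probability $\exp[-(1+\epsilon)^2PK^2(1+o(1))/2]$. Given this event, restrict $Z$ to the cap $w_1\ge1/(1+\epsilon)$, of volume $e^{-O(N)}$. Then (13) and Jensen's inequality show that the conditional mean of $\ln Z$ is at least $(1-o(1))bPK^2/2$. A second use of Jensen's inequality, and $\epsilon\to0$, prove (c).

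For a bounded source, (12) holds for every sequence $(\gamma^\mu)$. Irregular sequences have probability at most $Ce^{-P/(CL^2)}$ by Hoeffding's inequality, and $P/L^2\gg N$. So averaging over the source changes nothing.

It remains to find the transitions in $n$. Let $b>1$. For $\tau=0$, the maximum over $\lambda$ and $t$ at $r=0$ in (2) and (3) is elementary, and equals

$$\phi_0(n)=-\frac12\ln b-\frac{1-n}2\,\ln\frac{1-nb}{b(1-n)}.$$

This is analytic on $(0,1/b)$ and diverges at $1/b$. For $\tau>0$ we have $\phi\ge\phi_0-\tau/2$. So as $n\uparrow1/b$, every maximizer $(\lambda,r,t)$ has $x=\lambda t\to\infty$.

At fixed $r$ and $t$, between consecutive multiples of $\tau$, the second derivative of the objective in $x$ is at least $3nb/(8\tau)-1/(2x^2)$. This is eventually positive, so $x=m\tau$ with an integer $m$, which diverges as $n\uparrow1/b$. Stationarity in $t$ and $r$ at fixed $x$ reads

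$$(\lambda-1)(1-r^2-t)=nt,\qquad 3\beta\kappa r^2(1-r^2-t)=r.$$

The first equation shows that $1-r^2-t\to0$, and the second then forces $r=0$. So $\lambda$ determines $t$, and with it $m$.

If $\phi$ is differentiable at $n$, all maximizers have $f_\tau(\lambda)=\phi'(n)$. They then share the value of $I(\lambda)$, hence of $\lambda$ and of $m$. Were $\phi$ differentiable on an interval $(n_0,1/b)$, this unique integer would be continuous in $n$ by compactness, and thus constant. But it diverges. Since $\phi$ is convex, its points of non-differentiability are jumps of $\phi'$, and Theorem 1 is proved. ∎

The ground state follows as well. By (9), (10) and (14), the limiting problem is to maximize $\kappa r^3+\psi_\tau(1-r^2)/\alpha$, and negative $r$ can be discarded. For $r\ge0$,

$$\psi_\tau(1-r^2)\le(1-r^3)\,\psi_\tau(1).$$

To see this, consider $\psi_\tau(t)+\psi_\tau(1)(1-t)^{3/2}$ on $[0,1]$. It is convex between multiples of $\tau$, and also along the sequence of these multiples. So it suffices to check $t=0$, $t=1$ and the largest multiple, where the claim follows from $\psi_\tau(1)\le\tau^{-1/2}$. Hence $r$ jumps from $0$ to $1$ at

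$$\alpha_c=\psi_\tau(1)/\kappa .$$

For $\tau>0$, this equals the replica value $1/\kappa$ exactly when $1/\tau$ is an integer. That explains why $K=\sqrt N$ gave the correct learning curve in [2].

I now turn to the overlap, which the free energy does not determine. Any fixed set of examples of the right size can serve in the lower bound above. The Gibbs measure might therefore be spread over very many nearly orthogonal states, and two replicas would then have overlap $r^2$. In fact a single state is selected, but the selection is extremely sensitive to the data.

To express the latter, write $\gamma^\mu$ as a function of a standard Gaussian variable, which is always possible. Two training sets are *$\varrho$-correlated* if corresponding Gaussian variables form independent, jointly Gaussian pairs with correlation $\varrho\in[0,1)$.

**Theorem 2.** *Assume that (2) has a unique maximizer $(r_*,t_*)$ at $\lambda=1$.*

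*(a) If $J,\bar J$ are drawn independently from the Gibbs measure of one training set, then $J\cdot\bar J\to r_*^2+t_*$ in probability.*

*(b) If they are drawn independently from the Gibbs measures of two $\varrho$-correlated training sets, with $(1-\varrho)\ln K\to\infty$, then $J\cdot\bar J\to r_*^2$ in probability.*

For $\tau=0$, part (a) confirms the replica value of $q$. For $\tau=1$, $\alpha\kappa<1$ and large $b$, it gives $\frac32b\sqrt q\,(1-q)=1$, so that $1-q\sim2/(3b)$. The critical overlaps of both the replica and the cavity argument in [2] behave instead as $1-q\sim1/b$.

For the proof, write $t=t_*$, $\rho=1-r_*^2>t$, and $V=X^T\chi/N$. A bar marks quantities belonging to $\bar J$. Every observable below is bounded by a polynomial in $N$ and the data. So overwhelming events may be assumed when estimating expectations, and on these $|V|$ and $|\chi|/\sqrt N$ are bounded.

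The first step describes a single replica. Let $e$ be a bounded vector which, given the data, is independent of $J$. I claim that in probability, with $S=S(J)$,

$$\begin{gathered}r\to r_*,\qquad |\chi_+|^2/N,\ \ |\chi|^2/N,\ \ |V|^2,\ \ V\cdot w\ \to\ t,\\ |V-\Pi_Sw|\to0,\qquad e\cdot(w-V)\to0.\end{gathered}\tag{15}$$

Repeat the derivation of (11) with $\Pi_S$ replaced by the projector $\Pi_{S,e}$ onto the span enlarged by $e$. The maximizer is unique and $\psi_\tau$ is strictly increasing. Hence the $J$ for which $(r,|\chi_+|^2/N,|\Pi_{S,e}w|^2)$ is at a fixed distance or more from $(r_*,t,t)$ have total weight at most $e^{N(f_\tau(1)-\delta)}$, for some $\delta>0$. By Theorem 1(a), they are negligible.

It follows that all terms in (10), squared and divided by $N$, tend to $t$, and that $|(\Pi_{S,e}-\Pi_S)w|\to0$. Also $|h_S-\chi_S|^2\le|h_S|^2-|\chi|^2=o(N)$. By (4),

$$\Pi_Sw=X_S^T(X_SX_S^T)^{-1}(h_S-r\gamma_S)=V+o(1),$$

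which proves (15). Applying (15) to each replica in turn, and using (4), we find for $\omega=V\cdot\bar V$ that

$$w\cdot\bar w,\quad w\cdot\bar V,\quad \chi\cdot\bar\chi/N\ =\ \omega+o(1),\qquad -o(1)\le\omega\le t+o(1).\tag{16}$$

So (a) follows if $\mathbb E\langle\omega^2\rangle\to t^2$. I shall obtain this by computing one correlation in two ways, integrating by parts first in the weights and then in the data.

Introduce the forces $F_\mu=\frac b{2K}g'(h_\mu)$ and the gradient $G=\nabla_wH/N=X^TF/N$. The part $F^0_\mu=\frac b{2K}g_0'(h_\mu)$ satisfies $|F^0|^2\le CPL^4/K^2=o(N)$, and $|X^TF^0|=o(N)$ by (8). The remainder $F-F^0$ is supported on $S(J)$. For positive fields $|F_\mu|\le Ch_\mu$, because of the cutoff.

Negative fields are not cut off and need a separate argument. The Gibbs factor of example $\mu$ is nondecreasing in $h_\mu$, whereas $(h_\mu)_-^4$ is nonincreasing. By Chebyshev's association inequality, removing the example can only increase $\langle(h_\mu)_-^4\rangle$. After its removal $J$ is independent of $\xi^\mu$, so $\mathbb E\langle(h_\mu)_-^4\rangle\le C$. Negative fields thus contribute only $O(P/K^2)$ to $\mathbb E\langle|F|^2\rangle$.

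Altogether, $|F|/\sqrt N$ and $|G|$ have bounded second moments. From (4) and (15) we then obtain

$$\bar\chi\cdot F/N=\bar V\cdot G+o(1),\qquad w\cdot G=V\cdot G+o(1),\tag{17}$$

with errors vanishing in $L^1$. The same moment bound allows us to use (15) and (16) in bounded factors multiplying these quantities.

At fixed $r$, the divergence theorem on the sphere of $w$ gives, for any Lipschitz vector field $U(w)$,

$$\big\langle|w|^2\,U\cdot G\big\rangle=\Big\langle(U\cdot w)\Big(w\cdot G+\frac{N-1}N\Big)\Big\rangle-\frac1N\big\langle|w|^2\operatorname{tr}_\perp DU\big\rangle,$$

where the trace is over the directions orthogonal to $w$. Take $U=(\bar V\cdot w)\bar V$, and then $U=(\bar V\cdot w)^2V$. In both cases the last term is $o(1)$, because $DV=X_S^TX_S/N$ has bounded norm and rank $o(N)$. With $Y=\mathbb E\langle\omega^2(1+V\cdot G)\rangle$, the two identities become

$$\rho\,\mathbb E\langle\omega\,\bar V\cdot G\rangle=Y+o(1),\qquad\rho\,\big(Y-\mathbb E\langle\omega^2\rangle\big)=tY+o(1).$$

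Eliminating $Y$,

$$(\rho-t)\,\mathbb E\langle\omega\,\bar V\cdot G\rangle=\mathbb E\langle\omega^2\rangle+o(1).\tag{18}$$

Next fix $\bar J$, and let $\bar V^\perp$ be the part of $\bar V$ orthogonal to $\bar w$. Neither $\bar\chi$ nor $H(\bar J)$ depends on the components of the $z^\mu$ orthogonal to $\bar w$. Write $|\bar V^\perp|^2=N^{-1}\sum_\mu\bar\chi_\mu\,z^\mu\cdot\bar V^\perp$ and integrate by parts in these Gaussian components. The derivative acts only on $\bar V^\perp$ and on the normalization $1/Z$, where $\nabla_{z^\mu}\ln Z=\langle F_\mu w\rangle$. Integrating over $\bar J$ gives the exact relation

$$\mathbb E\langle|\bar V^\perp|^2\rangle=\frac{N-1}{N^2}\,\mathbb E\langle|\bar\chi|^2\rangle-\mathbb E\Big\langle\frac{\bar\chi\cdot F}N\;w\cdot\bar V^\perp\Big\rangle.$$

By (15) and (16), $|\bar V^\perp|^2\to t-t^2/\rho$ and $w\cdot\bar V^\perp=(1-t/\rho)\,\omega+o(1)$. With (17), the relation becomes

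$$(\rho-t)\,\mathbb E\langle\omega\,\bar V\cdot G\rangle=t^2+o(1).\tag{19}$$

Comparing (18) with (19) proves (a). It also shows that $|\chi-\bar\chi|^2=o(N)$, so the two replicas overfit the same examples.

For (b), I use Chatterjee's idea of deriving chaos from hypercontractivity [14]. If $\pi$ and $\bar\pi$ are the values of one nonnegative function on two $\varrho$-correlated Gaussian vectors, then the inequalities of Nelson and Hölder give

$$\mathbb E\,\pi\bar\pi\le\|\pi\|_{1+\varrho}^2\le\|\pi\|_1^{2\theta}\,\|\pi\|_2^{2-2\theta},\qquad\theta=\frac{1-\varrho}{1+\varrho}.$$

Take $\pi=\langle|\chi_\mu|\rangle$. Both $\sum_\mu|\chi_\mu|$ and $\sum_\mu\chi_\mu^2$ are $O(N)$ on an overwhelming event. As the examples are exchangeable, $\|\pi\|_1$ and $\|\pi\|_2^2$ are at most $CN/P$. Hence

$$\mathbb E\Big\langle\sum_\mu|\chi_\mu\bar\chi_\mu|\Big\rangle\le CNK^{-\theta}=o(N).$$

Write $\bar X=\varrho X+\sqrt{1-\varrho^2}\,X'$ with $X'$ independent of $X$. The argument for (4), applied to the $2P$ rows of $X$ and $X'$, shows that $X_S\bar X_S^T/N=\varrho\mathbf 1+o(1)$ for all small $S$. So $V\cdot\bar V=\varrho\,\chi\cdot\bar\chi/N+o(1)\to0$. Finally (15), applied to each system, gives $w\cdot\bar w=V\cdot\bar V+o(1)$. This proves Theorem 2. ∎

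The exact solution also shows where the replica calculation goes astray. In [2] the failure was attributed to the fields being treated as Gaussian. Consider, however,

$$\Psi(r,x,q)=\beta\kappa r^3+\frac b2\psi_\tau(x)-\frac x{2(1-q)}+G_s(q,r),\qquad x\ge0,\quad r^2\le q<1,$$

in which large fields of total square $Nx$ pay exactly the Gaussian price. For $x<1-r^2$, the infimum over $q$ is attained at $q=r^2+x$ and reproduces the bracket in (2) with $\lambda=1$, $t=x$. For larger $x$ it is $-\infty$. On the other hand, the supremum over $x$ of the two middle terms is zero if $q\ge1-1/b$ and infinite otherwise, whatever the value of $\tau$. Thus

$$f_\tau(1)=\sup_r\,\sup_x\,\inf_q\Psi,\qquad f_{\rm RS}=\sup_r\,\inf_q\,\sup_x\Psi .$$

Gaussian fields and a single overlap are enough to obtain the right answer. The error is a duality gap, in which $\psi_\tau$ is replaced by its concave envelope and the ratio $K^2/N$ drops out. For $b>1$ the integer moments give no warning of this. By Theorem 1, their leading behaviour depends on neither $\tau$ nor the source, and for $\tau>0$ infinitely many singularities lie between them and $n=0$.
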